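# LOWER BOUNDS ON CONTINUOUS-TO-FINITE REDUCTION WITH A VARYING MATRIX: THEORY AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a continuum of jointly $K$-sparse vectors is measured by one $m\times n$ matrix of Kruskal rank at least $2K$, a single $m\times m$ correlation matrix determines the common support. We show that this economy can be destroyed by a known, analytic and arbitrarily weak dependence of the matrix on the continuous parameter. Suppose the columns vary with no polynomial relation between them. Then a deterministic scheme that finds every support from $r$ adaptive passes of weighted correlations, or of bounded-degree moments, needs $\Omega(n^{\lfloor (K-1)/r\rfloor})$ of them, for fixed $m$, $K$ and degree. This exponent is attained when the matrix stays close to a constant one of Kruskal rank at least $2K$. For certain piecewise constant matrices and finite-precision correlations, the one-pass bound persists, up to logarithmic factors, at a dynamic range polynomial in $n$. We apply the results to multi-coset sampling with perturbed front-end filters and to wideband direction finding.

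**Index Terms**— Joint sparsity, continuous-to-finite reduction, lower bounds, multiband sampling, wideband arrays.

## 1. INTRODUCTION

Sub-Nyquist receivers and sensor arrays produce an underdetermined linear system at every frequency. These infinitely many systems cannot be solved one by one, so the receiver first condenses its data into a finite list of numbers. The length of the list determines how many correlators are needed, and how large a problem remains to be solved.

Mishali and Eldar [1] showed that a short list can be lossless. Suppose $\mathbf y(\lambda)=\mathbf A\mathbf x(\lambda)$, the vectors $\mathbf x(\lambda)$ share a support of size at most $K$, and the Kruskal rank satisfies $\sigma(\mathbf A)\ge 2K$. Then $\int\mathbf y\mathbf y^H d\lambda$ determines the support. Thus $m^2$ real numbers suffice, however large $n$ is. This continuous-to-finite (CTF) reduction was developed further in [2],[3].

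In many systems the matrix itself depends on $\lambda$. Eldar [4] extended the CTF to $\mathbf W(\lambda)\mathbf A$ with $\mathbf W(\lambda)$ invertible. The focusing method of Wang and Kaveh [5] seeks such a factorization approximately. Heckel and Bölcskei [6] studied finitely many different matrices, and found that their diversity typically helps recovery. Under an exact recovery condition, their greedy algorithm uses $K$ passes of $n$ correlation energies. Round-versus-measurement tradeoffs are known for linear measurements of a single vector [7], but we know of no earlier lower bound on the size of a CTF for a varying matrix.

In this paper we show that the exact reduction of [1] has no small counterpart for generically varying matrices. Our main result concerns deterministic schemes that are correct on all $K$-sparse signals, and matrices whose columns satisfy no mutual polynomial relation. With $r<K$ passes, such a scheme needs at least

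$$\binom nt\Big/m^{2t+2},\qquad t=\Big\lfloor\frac{K-1}{r}\Big\rfloor,$$

weighted correlations. For one pass this is within a factor $O(n)$ of testing every support separately. Moments of any fixed degree change only the constant. Near a constant matrix of Kruskal rank at least $2K$, we give a scheme with the same exponent $t$ for every $r$.

Section 2 defines the model. Section 3 proves the two bounds, and Section 4 treats finite precision. Sections 5 and 6 discuss multi-band signals and wideband arrays.

## 2. VARYING-MATRIX JOINT SPARSITY MODEL

### 2.1. Problem formulation

Let $\Lambda$ be a bounded interval of positive length, and consider

$$\mathbf y(\lambda)=\mathbf A(\lambda)\mathbf x(\lambda),\qquad\lambda\in\Lambda. \tag{1}$$

The complex $m\times n$ matrix $\mathbf A(\lambda)$ is known and has columns $\mathbf a_i(\lambda)$. Both $\mathbf A$ and the signal $\mathbf x$ are bounded and measurable. The support $I(\mathbf x)$ consists of the indices $i$ whose energy $\int|x_i|^2$ is positive. The signal is $K$-sparse if $|I(\mathbf x)|\le K$. Throughout, $K\ge2$, $n\ge2K$ and $[n]=\{1,\dots,n\}$. A subscript $S$ on a matrix selects columns.

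Fix a finite-dimensional space $\mathcal P$ of real polynomials in $(\operatorname{Re}\mathbf y,\operatorname{Im}\mathbf y)$ without constant term. A *statistic* is a number

$$\int_\Lambda\phi(\lambda,\mathbf y(\lambda))\,d\lambda, \tag{2}$$

where $\lambda\mapsto\phi(\lambda,\cdot)$ is a bounded measurable map into $\mathcal P$. The map may depend on the whole function $\mathbf A(\cdot)$ in any way. The statistic is *quadratic* if $\phi=\mathbf y^H\mathbf G(\lambda)\mathbf y$ with $\mathbf G(\lambda)$ Hermitian. When $\lambda$ is frequency, this covers correlations at any lag between outputs of bounded time-invariant filters.

**Definition 1.** *An $r$-pass reduction of size $M$ deterministically requests $r$ lists of statistics, each chosen after the values of the earlier lists are known. It requests at most $M$ statistics in total. It is exact if the values received determine $I(\mathbf x)$ for every $K$-sparse $\mathbf x$.*

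No limit is placed on the subsequent computation. The CTF of [1] is an exact quadratic one-pass reduction of size $m^2$.

Let $\mathbf P_S(\lambda)$ project onto the orthogonal complement of the range of $\mathbf A_S(\lambda)$. If $\sigma(\mathbf A(\lambda))\ge2K$ for all $\lambda$, then for $|S|=K$,

$$\int\|\mathbf P_S(\lambda)\mathbf y(\lambda)\|^2d\lambda=0\iff I(\mathbf x)\subseteq S. \tag{3}$$

Intersecting the sets that pass this test gives $I(\mathbf x)$. Exhaustive testing is therefore an exact one-pass reduction of size $\binom nK$.

### 2.2. Freely varying matrices

Let $\mathcal V\subseteq\mathbb C^m$ be the image of a real-analytic map defined on some $\mathbb R^q$. Examples are $\mathbb C^m$ itself and the set of steering vectors of an array.

**Definition 2.** *The family $\mathbf A(\lambda)$ is free over $\mathcal V$ if its columns lie in $\mathcal V$ and the following holds. Every real polynomial in the real and imaginary parts of the entries that is not identically zero on $\mathcal V^n$ is nonzero at $\mathbf A(\lambda)$ for almost every $\lambda$.*

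Free analytic families exist arbitrarily close to any constant $\mathbf A_0$. Take

$$\mathbf A(\lambda)=\mathbf A_0+\epsilon\mathbf E(\lambda),\qquad\epsilon\ne0, \tag{4}$$

where the $2mn$ real coordinates of $\mathbf E(\lambda)$ are $\cos(\omega_l\lambda)$, with the $\omega_l$ linearly independent over $\mathbb Q$. A nonzero polynomial gives a nonzero trigonometric polynomial in $2mn$ independent angles. Substituting $\omega_l\lambda$ for the angles yields an exponential sum with distinct frequencies, which has finitely many zeros in $\Lambda$. Hence (4) is free over $\mathbb C^m$.

## 3. SIZE OF THE CONTINUOUS TO FINITE TRANSFORMATION

### 3.1. Main results

**Theorem 1.** *Let $\mathbf A(\lambda)$ be free over $\mathcal V$, and let $R\ge1$ be the dimension of the restriction of $\mathcal P$ to $\mathcal V$. Let $1\le r<K$ and $t=\lfloor(K-1)/r\rfloor$. Every exact $r$-pass reduction has size*

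$$M\ge\binom nt\Big/R^{\,t+1}. \tag{5}$$

For quadratic statistics $R\le m^2$, and for moments of degree at most $d$ we have $R\le\binom{2m+d}{d}$.

For the converse, fix $\mathbf A_0$ with $\sigma(\mathbf A_0)\ge2K$. Let $\alpha>0$ be the smallest singular value among its $2K$-column submatrices, and let $\beta$ be the largest spectral norm among its $K$-column submatrices.

**Theorem 2.** *Suppose that*

$$\|(\mathbf A(\lambda)-\mathbf A_0)_S\|\le\frac{\alpha^2}{8\beta\sqrt K}\qquad\text{for all }\lambda\text{ and }|S|\le K. \tag{6}$$

*For every $r\ge1$, with $t=\lfloor(K-1)/r\rfloor$, there is an exact quadratic $r$-pass reduction of size at most $rm^2\sum_{k\le t}\binom nk$. Its weights satisfy $\|\mathbf G(\lambda)\|_F\le1$. If all nonzero components have energy at least $1/\Gamma$, the support can still be found when each statistic has an error of at most $\delta<\alpha^2/(4Km^{3/2}\Gamma)$.*

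**Corollary 1.** *For a free family satisfying (6) and $1\le r\le K$, the least size of an exact quadratic $r$-pass reduction is $\Theta(n^{\lfloor(K-1)/r\rfloor})$. The constants depend only on $m$ and $K$.*

In (4), the one-pass size thus jumps from at most $m^2$ at $\epsilon=0$ to order $n^{K-1}$ at every small $\epsilon\neq0$. A size independent of $n$ returns with $K$ passes, and not before.

The idea of Theorem 1 is as follows. If a list of statistics is short, then some $t$ columns can imitate the effect of every other column on that list. Each pass is defeated by activating $t$ such columns, and one further column is hidden at the end. We begin with the estimate that produces these columns.

### 3.2. A counting lemma

**Lemma 1.** *Let $1\le t\le n$, $\kappa\ge1$, $W=(\kappa n)^t$ and $\eta,\gamma\ge0$. Suppose we are given a vector $g(v)\in\mathbb R^D$ for every $v\in[R]^n$. Suppose also that we have positive semidefinite matrices $B_J$ and $B_{J,i,b}$ for every $t$-subset $J\subseteq[n]$, $i\in J$ and $b\in[R]$. Assume that, for all these indices,*

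1. $B_{J,i,b}\preceq B_J\preceq\kappa\sum_{b'}B_{J,i,b'}$,
2. $g(v)^TB_{J,i,v_i}\,g(v)\le\eta$,
3. $\gamma\le g(v)^TB_J\,g(v)\le\bar\gamma$.

*Then*

$$D\ln(1+n^tW\bar\gamma)\ge\binom nt\Big(R^{-t}\ln(1+\gamma)-t\eta W\Big). \tag{7}$$

*Proof.* For positive semidefinite $B,\Sigma$, put $F(B,\Sigma)=\ln\det(I+B\Sigma)$. This function is nonnegative, nondecreasing in each argument, and at most $\operatorname{tr}(B\Sigma)$. For invertible $\Sigma$,

$$F(B_0+B_1,\Sigma)-F(B_0,\Sigma)=F\big(B_1,(\Sigma^{-1}+B_0)^{-1}\big),$$

which is the familiar chain rule for Gaussian mutual information. The right side is at most $F(B_1,\Sigma)$ and is nondecreasing in $\Sigma$. By continuity, both properties of the left side extend to singular $\Sigma$. The first says that $F$ is subadditive in $B$. The second gives

$$F(B_0+B_1,\Sigma_0+\Sigma_1)\ge F(B_0,\Sigma_0)+F(B_1,\Sigma_1)-\operatorname{tr}(B_0\Sigma_1). \tag{8}$$

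For $0\le l\le n$ and $U\subseteq[l]$, let $C_{U,l}$ be the sum of $B_J$ over all $J$ with $J\cap[l]=U$. Put $h_k=R^{-k}\ln(1+\gamma)-k\eta W$.

**Claim.** Let $|U|=t-k$ with $0\le k\le t$, and fix any prefix $v_1,\dots,v_l$. There is a nonnegative combination $\Sigma$ of matrices $g(v)g(v)^T$, with each $v$ extending the prefix, whose total weight is at most $\kappa^k\binom{n-l}k$ and which satisfies

$$F(C_{U,l},\Sigma)\ge\binom{n-l}{k}h_k .$$

If $k=0$, then $C_{U,l}=B_U$, and a single extension works by assumption 3. If $k\ge1$ and $l=n$, take $\Sigma=0$. Otherwise we use downward induction on $l$.

Let $U'=U\cup\{l+1\}$, and let $N'=\binom{n-l-1}{k-1}$ be the number of sets $J$ occurring in $C_{U',l+1}$. Extend the prefix by any value and apply the claim to $(U',l+1)$, obtaining $\Sigma'$. Let $B^{b}$ be the sum of $B_{J,l+1,b}$ over those $N'$ sets. By assumption 1 and subadditivity,

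$$N'h_{k-1}\le F(C_{U',l+1},\Sigma')\le\sum_bF(B^b,\kappa\Sigma').$$

Hence some $b$ satisfies $F(B^b,\kappa\Sigma')\ge N'h_{k-1}/R\ge N'(h_k+\eta W)$.

Now extend the original prefix by $v_{l+1}=b$ and apply the claim to $(U,l+1)$, obtaining $\Sigma_1$. Its weight is at most $W$, so assumption 2 gives $\operatorname{tr}(B^b\Sigma_1)\le N'\eta W$. We also have

$$C_{U,l}=C_{U',l+1}+C_{U,l+1}\succeq B^b+C_{U,l+1}.$$

With $\Sigma=\kappa\Sigma'+\Sigma_1$, inequality (8) yields

$$F(C_{U,l},\Sigma)\ge N'h_k+\binom{n-l-1}{k}h_k=\binom{n-l}kh_k .$$

The weight bound follows from the same binomial identity. This proves the claim.

Take $l=0$ and $U=\emptyset$. Then $\operatorname{tr}(C_{\emptyset,0}\Sigma)\le n^tW\bar\gamma$, so $F(C_{\emptyset,0},\Sigma)\le D\ln(1+n^tW\bar\gamma)$. This gives (7). ∎

### 3.3. Proof of Theorem 1

For a list $\phi=(\phi_1,\dots,\phi_M)$, write $\psi_i(\lambda)=\phi(\lambda,\mathbf a_i(\lambda))\in\mathbb R^M$. For $U\subseteq[n]$, define the subspace

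$$\mathcal L_U=\Big\{\sum_{i\in U}\int w_i\psi_i\,d\lambda:\ w_i\text{ real, bounded and measurable}\Big\}.$$

**Lemma 2.** *If $\mathbf A(\lambda)$ is free over $\mathcal V$ and $M<\binom nt/R^{t+1}$, then $\mathcal L_J=\mathcal L_{[n]}$ for some $J$ of size $t$.*

*Proof.* Suppose not. For each $J$, choose $\ell_J\in\mathbb R^M$ orthogonal to $\mathcal L_J$ but not to $\mathcal L_{[n]}$. Regard $\phi(\lambda,\cdot)$ as an element of $\mathcal X=(\mathcal P|_{\mathcal V})^M$, a space of dimension $MR$. For almost every $\lambda$, the function $\ell_J\cdot\phi(\lambda,\cdot)$ vanishes at $\mathbf a_i(\lambda)$ for all $i\in J$. For $\lambda$ in a set of positive measure, it is not the zero function on $\mathcal V$.

For $u=(u_1,\dots,u_n)\in\mathcal V^n$, consider the following linear equations in $g\in\mathcal X$:

$$(\ell_J\cdot g)(u_i)=0\qquad\text{for all }J\text{ and all }i\in J. \tag{9}$$

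Their coefficients are polynomials in $u$. Let $\rho$ be the maximal rank of this system over $\mathcal V^n$. For one given $J$, let $\rho_J$ be the maximal rank after appending the equations $\ell_J\cdot g=0$.

Freeness, applied to a minor, shows that (9) has rank $\rho$ at $u=\mathbf A(\lambda)$ for almost every $\lambda$. On a set of positive measure, $\phi(\lambda,\cdot)$ solves (9) but violates the appended equations. Hence $\rho_J>\rho$. Fix a minor $\Delta_J$ of order $\rho_J$ of the enlarged system that is not identically zero on $\mathcal V^n$. Wherever $\Delta_J(u)\ne0$, the system (9) has a solution with $\ell_J\cdot g\ne0$.

Choose points $u_{i,b}\in\mathcal V$, for $i\in[n]$ and $b\in[R]$, by drawing their parameters independently from a standard Gaussian law. A nonzero real-analytic function vanishes only on a null set. Almost surely, therefore:

- every $\Delta_J$ is nonzero at every tuple $(u_{1,v_1},\dots,u_{n,v_n})$;
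- for each $i$, the evaluations at $u_{i,1},\dots,u_{i,R}$ form a basis of the dual of $\mathcal P|_{\mathcal V}$.

Fix such points. A real vector space is not a finite union of proper subspaces. Thus, for each $v$, the corresponding system (9) has a solution $g(v)$ with $\ell_J\cdot g(v)\ne0$ for all $J$ simultaneously.

Put a Euclidean norm on $\mathcal P|_{\mathcal V}$ and define

$$g^TB_Jg=\|\ell_J\cdot g\|^2,\qquad g^TB_{J,i,b}\,g=c\,|(\ell_J\cdot g)(u_{i,b})|^2 .$$

For small $c>0$ and large $\kappa$, Lemma 1 applies with $\eta=0$ and some $0<\gamma\le\bar\gamma$. Multiply every $g(v)$ by $s$, divide (7) by $\ln s^2$, and let $s\to\infty$. We obtain $MR\ge\binom ntR^{-t}$, a contradiction. ∎

To turn weights into signals, we use the theorem of Dvoretzky, Wald and Wolfowitz [8]. It states that, given finitely many integrable functions $f$ on $\Lambda$ and measurable $p_i\ge0$ with $\sum_ip_i\le1$, there are disjoint measurable sets $\Lambda_i$ with $\int_{\Lambda_i}f=\int p_if$ for all $i$ and all these $f$.

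Apply it to the constant $1$ and to all coordinates of all $\psi_i$, and let $x_i$ be the indicator of $\Lambda_i$. Since $\phi(\lambda,0)=0$, the resulting signal satisfies

$$\int|x_i|^2=\int p_i,\qquad\int\phi(\lambda,\mathbf y(\lambda))\,d\lambda=\sum_i\int p_i\psi_i . \tag{10}$$

Call the last sum the *value* of $p$. Say that $p$ is *interior on $U$* if $p_i=0$ for $i\notin U$, $\inf p_i>0$ for $i\in U$, and $\sup\sum_ip_i<1$. In that case (10) gives a signal with support exactly $U$.

We need the following extension property. If $p$ is interior on $U$ and $\mathcal L_U=\mathcal L_{[n]}$, then for every $U'\supseteq U$ some $p'$ interior on $U'$ has the same value. To see this, choose bounded $w_i$ with

$$\sum_{i\in U}\int w_i\psi_i=\sum_{i\in U'\setminus U}\int\psi_i .$$

Set $p'_i=p_i-\theta w_i$ on $U$ and $p'_i=\theta$ on $U'\setminus U$, with $\theta>0$ small.

Now suppose that a reduction violates (5). We answer its requests while maintaining three properties after pass $k$:

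- there is a set $U_k$ with $|U_k|\le kt$ and a weight $p^{(k)}$ interior on $U_k$;
- the answers so far form the value of $p^{(k)}$ under the list $\phi^{(k)}$ of all requests so far;
- $\mathcal L_{U_k}=\mathcal L_{[n]}$ for that list.

They hold for $k=0$ with $U_0=\emptyset$. Suppose they hold for some $k<r$. By (10), the answers so far come from an actual $K$-sparse signal, so the enlarged list $\phi^{(k+1)}$ has at most $M$ members. Lemma 2 supplies a set $J$ for this list. Put $U_{k+1}=U_k\cup J$, and extend $p^{(k)}$ to $p^{(k+1)}$, interior on $U_{k+1}$, without changing its value under $\phi^{(k)}$. Answer the new requests with the value of $p^{(k+1)}$. The three properties then hold for $k+1$.

After $r$ passes, $|U_r|\le rt\le K-1$. Extend once more to $U_r\cup\{i\}$, with $i\notin U_r$, preserving the value under the full list. By (10), two $K$-sparse signals with different supports produce the same answers in every pass. The reduction is not exact. ∎

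### 3.4. Proof of Theorem 2

We use a greedy procedure in the spirit of [6],[9], and request in advance the data for $t+1$ steps. Define

$$\mathbf Q_U=\int\mathbf P_U(\lambda)\mathbf y(\lambda)\mathbf y^H(\lambda)\mathbf P_U(\lambda)\,d\lambda .$$

Its coordinates in an orthonormal basis of Hermitian matrices are $m^2$ quadratic statistics, with weights of Frobenius norm at most one. Let $S=I(\mathbf x)$ and $U\subseteq S$. We show that $\mathbf Q_U$ either certifies $U=S$ or reveals an index of $S\setminus U$.

Let $E$ be the energy of $\mathbf x$ outside $U$, and let $\epsilon_0$ be the right side of (6), so that $\epsilon_0\le\alpha/8\le\beta/8$. Write $\mathbf P_U\mathbf y=\mathbf A(\lambda)\tilde{\mathbf x}$, where $\tilde{\mathbf x}$ is supported on $S$ and agrees with $\mathbf x$ outside $U$. At every $\lambda$,

$$(\alpha-\epsilon_0)\|\tilde{\mathbf x}\|\le\|\mathbf P_U\mathbf y\|\le(\beta+\epsilon_0)\|\mathbf x_{S\setminus U}\| .$$

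Thus $\|\tilde{\mathbf x}\|\le(2\beta/\alpha)\|\mathbf x_{S\setminus U}\|$, and

$$\mathbf P_U\mathbf y=\mathbf A_0\tilde{\mathbf x}+\mathbf e,\qquad\|\mathbf e\|_{L^2}\le\tfrac{\alpha}{4}\sqrt{E/K}.$$

Let $\boldsymbol\Pi_{S'}$ project onto the orthogonal complement of the range of $(\mathbf A_0)_{S'}$. For $i\notin U$, compute

$$\mu_i=\min\{\operatorname{tr}(\boldsymbol\Pi_{S'}\mathbf Q_U):\ |S'|\le K,\ i\notin S'\}.$$

If $i\notin S$, the choice $S'=S$ gives $\mu_i\le\alpha^2E/(16K)$. If $U\ne S$, let $i^*$ be an index of largest energy in $S\setminus U$. For $S'$ omitting $i^*$, we have $\|\boldsymbol\Pi_{S'}\mathbf A_0\tilde{\mathbf x}\|\ge\alpha|x_{i^*}|$ pointwise. The triangle inequality in $L^2$ then gives $\mu_{i^*}\ge9\alpha^2E/(16K)$. Consequently, all $\mu_i$ vanish when $U=S$, and otherwise every maximizer lies in $S\setminus U$.

Start from $U=\emptyset$. In each pass, request $\mathbf Q_{U\cup J}$ for all $|J|\le t$ and perform up to $t+1$ steps. Stop when $U=S$ is certified or $|U|=K$. Since $r(t+1)\ge K$, at most $r$ passes are needed.

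Errors of size $\delta$ change each $\mu_i$ by at most $m^{3/2}\delta<\alpha^2/(4K\Gamma)$. If $U\ne S$, then $E\ge1/\Gamma$, so this is less than half the gap $\alpha^2E/(2K)$ between the two bounds above. The maximizer therefore still lies in $S\setminus U$. Moreover, the perturbed maximum exceeds $\alpha^2/(4K\Gamma)$ exactly when $U\neq S$, which gives the stopping test. ∎

## 4. FINITE PRECISION

Theorem 1 says nothing about the energy of the hidden component, which could be extremely small. For matrices that switch among finitely many values, Lemma 1 gives a quantitative statement.

**Definition 3.** *The family $\mathbf A(\lambda)$ is $(R,\kappa)$-switching, with $\kappa\ge1$, if there are vectors $u_{i,b}$ of norm at most one, for $i\in[n]$ and $b\in[R]$, such that:*

1. *$\|\mathbf H\|_F^2\le\kappa\sum_b|u_{i,b}^H\mathbf Hu_{i,b}|^2$ for every $i$ and every Hermitian $\mathbf H$;*
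2. *for every $v\in[R]^n$, the set $\Lambda_v$ on which $\mathbf a_i(\lambda)=u_{i,v_i}$ for all $i$ has positive measure.*

**Theorem 3.** *Let $\mathbf A(\lambda)$ be $(R,\kappa)$-switching, $\Gamma\ge(6n\sqrt{\kappa R})^{K-1}$ and $0<\delta\le1$. Consider a quadratic one-pass reduction with $\|\mathbf G_k(\lambda)\|_F\le1$. Suppose that, despite errors of up to $\delta$ in each statistic, it finds the support of every $K$-sparse signal whose nonzero components have energies in $[1/\Gamma,1]$. Then*

$$M\ge\frac{\binom n{K-1}}{m^2R^{K-1}\ln(1+n^{K-1}/\delta^2)} .$$

*Proof.* Put $t=K-1$. We may assume $M\le n^t$, since otherwise the bound is immediate. Let $g(v)$ be the tuple of averages of $\mathbf G_1,\dots,\mathbf G_M$ over $\Lambda_v$. It lies in a real space of dimension $D=Mm^2$. For any such tuple $g=(\mathbf G_k)_k$, write $g[u]=(u^H\mathbf G_ku)_k$.

Given numbers $w_{i,v}\ge0$, some signal has component energies $\sum_vw_{i,v}$ and statistics $\sum_{i,v}w_{i,v}\,g(v)[u_{i,v_i}]$. To obtain it, apply (10) to a small multiple of $p_i=\sum_vw_{i,v}\mathbf 1_{\Lambda_v}/|\Lambda_v|$ and rescale the signal.

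For $|J|=t$, define the symmetric convex body

$$Z_J=\Big\{\sum_{i\in J,\,v}w_{i,v}\,g(v)[u_{i,v_i}]:\ \sum|w_{i,v}|\le\tfrac12\Big\}+[-\delta,\delta]^M .$$

We claim that $g(v)[u_{i,v_i}]\notin\Gamma Z_J$ whenever $i\notin J$. Otherwise, represent $\Gamma^{-1}g(v)[u_{i,v_i}]$ as an element of $Z_J$, and split the coefficients into positive and negative parts $w^+$ and $w^-$. Form one signal from $w^+$, and another from $w^-$ together with weight $1/\Gamma$ at $(i,v)$. In both, add weight $1/\Gamma$ at $(i',v)$ for each $i'\in J$. The supports are then $J$ and $J\cup\{i\}$, and all nonzero energies lie in $[1/\Gamma,1]$. The statistics differ by at most $\delta$, contrary to the hypothesis.

By John's theorem [10], a symmetric convex body in $\mathbb R^M$ contains a centered ellipsoid whose dilation by $\sqrt M$ contains the body. So there is a matrix $\mathbf L_J$ for which the norm with unit ball $Z_J$ lies between $\|\mathbf L_Jz\|$ and $\sqrt M\|\mathbf L_Jz\|$. In particular, $\|\mathbf L_Jz\|\le\|z\|_\infty/\delta$, and

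$$\|\mathbf L_J\,g(v)[u_{i,v_i}]\|\ \begin{cases}\le2,&i\in J,\\ \ge\Gamma/\sqrt M,&i\notin J.\end{cases} \tag{11}$$

For $g=(\mathbf G_k)_k$, put $\mathbf H_l=\sum_k(\mathbf L_J)_{lk}\mathbf G_k$. With $W=(\kappa n)^t$ and $s=1/(4tR^tW)$, define

$$g^TB_Jg=s\sum_l\|\mathbf H_l\|_F^2,\qquad g^TB_{J,i,b}\,g=s\sum_l|u_{i,b}^H\mathbf H_lu_{i,b}|^2 .$$

The second form equals $s\|\mathbf L_J\,g[u_{i,b}]\|^2$. Assumption 1 of Lemma 1 follows from Definition 3. By (11), we may take $\eta=4s$ and

$$\gamma=s\Gamma^2/M\ge36^t/(4t)\ge9 .$$

Expanding in an orthonormal basis of Hermitian matrices shows that we may take $\bar\gamma=sm^2/\delta^2$. Definition 3 forces $R\ge m^2$, so $n^tW\bar\gamma\le n^t/\delta^2$. Finally, $t\eta W=R^{-t}$ and $\ln10>2$. Hence (7) gives

$$Mm^2\ln(1+n^t/\delta^2)\ge\binom ntR^{-t}. \qquad∎$$

For an example, let $\mathbf A_0$ have columns of norm $1/2$, and let $0<\epsilon\le1/4$. Perturb each column by $\epsilon\mathbf d$, where $\mathbf d$ ranges over

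$$0,\quad\pm\mathbf e_k,\quad\pm(\mathbf e_k+\mathbf e_l),\quad\pm(\mathbf e_k+j\mathbf e_l)\qquad(k<l),$$

and the $\mathbf e_k$ are the coordinate vectors. Assign a subinterval of $\Lambda$ to each combination of choices. Here $R=2m^2+1$. If $|u^H\mathbf Hu|\le\mu$ at all perturbations $u$ of one column, then second differences give $|\mathbf d^H\mathbf H\mathbf d|\le2\mu/\epsilon^2$. The real and imaginary parts of each entry of $\mathbf H$ are then at most $3\mu/\epsilon^2$ in modulus. Thus $\kappa=18m^2/\epsilon^4$ works.

For fixed $K$, scaled random sign matrices with $m=O(\log n)$ have $\alpha\ge1/4$ and $\beta\le3/4$ with positive probability. Condition (6) then holds with $\epsilon$ depending only on $K$. Theorems 2 and 3 apply together, with $\Gamma$ and $1/\delta$ polynomial in $n$. For these well-conditioned systems, the one-pass size is $n^{K-1}$ up to powers of $\log n$.

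## 5. APPLICATION: MULTI-BAND SIGNALS

Let $\mathcal M$ be the class of signals whose spectrum occupies at most $N$ disjoint bands in $[0,1/T]$, each of width at most $B$. Assume that $N\ge2$ and that $L=1/(BT)\ge2N$ is an integer. A multi-coset sampler keeps $p$ cosets $c_1,\dots,c_p$ modulo $L$. If channel $i$ has a known analog response $H_i$, its samples obey (1) with

$$\mathbf A_{ik}(f)=\frac1{LT}H_i\Big(f+\frac k{LT}\Big)e^{j2\pi c_ik/L},\qquad f\in\Big[0,\frac1{LT}\Big),\quad 0\le k<L .$$

For $H_i=1$, a universal pattern and $p\ge4N$, the active spectral slices are determined by $p^2$ correlations [1]. Now give each impulse response a tail of duration $\tau>0$:

$$H_i(f)=1+\epsilon\int_0^\tau e^{-j2\pi fs}\,dW_i(s),$$

where the $W_i$ are independent complex Brownian motions, known to the receiver.

**Proposition 1.** *With probability one, the following holds for every $\epsilon\ne0$. A quadratic one-pass reduction that finds the active slices of every signal in $\mathcal M$ has size at least $\binom L{N-1}/p^{2N}$.*

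*Proof.* Freeness over $\mathbb C^p$ does not depend on the nonzero value of $\epsilon$. Fix a degree $d$, and choose as many distinct frequencies $f_l$ as the dimension of the space of real polynomials of degree at most $d$ in the matrix entries. The numbers $f_l+k/(LT)$ are distinct, and distinct exponentials are linearly independent on $[0,\tau]$. The matrices $\mathbf A(f_l)$ therefore have a jointly nondegenerate Gaussian law.

It follows that, almost surely, no nonzero polynomial of degree at most $d$ vanishes at all of them. This holds simultaneously for all $d$. Since the $H_i$ are analytic, the family is free. Every $N$-sparse $\mathbf x$ describes a signal in $\mathcal M$, so Theorem 1 applies with $K=N$ and $R=p^2$. ∎

For a universal pattern and small $\epsilon$, the matrix $\mathbf A(f)$ retains full Kruskal rank at every frequency. With $p\ge4N$, the samples therefore still determine the signal. The difficulty lies only in summarizing them exactly.

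## 6. APPLICATION: WIDEBAND ARRAYS

Consider a uniform linear array of $m\ge2K$ sensors, with sources on a grid of directions $\theta_1,\dots,\theta_n$. At normalized frequency $\lambda\in\Lambda\subseteq(0,\pi]$,

$$\mathbf a_i(\lambda)=\big(e^{jl\lambda\cos\theta_i}\big)_{l=0}^{m-1}.$$

Both grids below give Vandermonde matrices of full Kruskal rank, yet their reductions have very different sizes.

**Proposition 2.** *For every interval $\Lambda\subseteq(0,\pi]$ of positive length:*

1. *If $P=2n+1$ is prime and $\theta_i=\pi i/P$, every exact quadratic one-pass reduction has size at least $\binom n{K-1}/(2m-1)^K$.*
2. *If $\cos\theta_i=i/n$, there is an exact quadratic one-pass reduction of size at most $m^2(2K(m-1)n+1)$.*

*Proof.* For the first part, let $\mathcal V$ be the curve $\{(e^{jl\omega})_l:\omega\in\mathbb R\}$. Hermitian forms restrict to real trigonometric polynomials of degree at most $m-1$, so $R=2m-1$.

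Put $\zeta=e^{j2\pi/P}$. Up to sign and order, the numbers $\cos\theta_i$ are $(\zeta^k+\zeta^{-k})/2$ for $1\le k\le n$. They are linearly independent over $\mathbb Q$, because $\zeta,\dots,\zeta^{P-1}$ are. The exponential-sum argument following (4) shows that the family is free over $\mathcal V$. Theorem 1 gives the bound.

For the second part, the entries of $\mathbf A(\lambda)$ are powers of $z=e^{j\lambda/n}$ with exponents between $0$ and $(m-1)n$. Request the matrices

$$\int z^k\,\mathbf y\mathbf y^Hd\lambda,\qquad0\le k\le K(m-1)n .$$

These amount to the stated number of real statistics. For $|S|=K$, each minor of order $K+1$ of $[\mathbf A_S(\lambda),\mathbf y(\lambda)]$ is linear in $\mathbf y$. Its coefficients are polynomials in $z$ of degree at most $K(m-1)n$. The requested matrices thus determine the integral of its squared modulus. All these integrals vanish exactly when the test (3) is passed. ∎

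The second part uses the classical lag-correlation idea of subspace methods for polynomial matrices [11], and is included for contrast. The first part limits focusing [5]. A focused covariance $\int\mathbf W(\lambda)\mathbf y\mathbf y^H\mathbf W^H(\lambda)\,d\lambda$ of order $q$, with $\mathbf W$ bounded and chosen in advance, consists of $q^2$ statistics. On the angular grid, it can determine every $K$-sparse support only if $q=\Omega(n^{(K-1)/2})$, for fixed $m$ and $K$.

## 7. CONCLUSIONS

The small size of the CTF relies on algebraic relations that a constant matrix satisfies and a freely varying one does not. For free families near a constant matrix of Kruskal rank at least $2K$, exact reduction in $r\le K$ passes takes $\Theta(n^{\lfloor(K-1)/r\rfloor})$ correlations, for fixed $m$ and $K$. For switching matrices, a similar one-pass obstruction appears at finite precision and polynomial dynamic range.

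These are worst-case bounds for deterministic schemes, and the confusing signals may be concentrated on small subsets of $\Lambda$. They do not exclude good performance on typical signals. The sharp dependence on $m$ remains open.

## 8. REFERENCES

[1] M. Mishali and Y. C. Eldar, "The continuous joint sparsity prior for sparse representations: Theory and applications," *Proc. IEEE CAMSAP*, 2007.

[2] M. Mishali and Y. C. Eldar, "Blind multi-band signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, 2009; arXiv:0709.1563.

[3] M. Mishali and Y. C. Eldar, "Reduce and boost: Recovering arbitrary sets of jointly sparse vectors," *IEEE Trans. Signal Process.*, vol. 56, 2008; arXiv:0802.1311.

[4] Y. C. Eldar, "Compressed sensing of analog signals in shift-invariant spaces," *IEEE Trans. Signal Process.*, vol. 57, pp. 2986–2997, 2009.

[5] H. Wang and M. Kaveh, "Coherent signal-subspace processing for the detection and estimation of angles of arrival of multiple wide-band sources," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, pp. 823–831, 1985.

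[6] R. Heckel and H. Bölcskei, "Joint sparsity with different measurement matrices," arXiv:1210.2272, 2012.

[7] A. Kamath and E. Price, "Adaptive sparse recovery with limited adaptivity," *Proc. ACM-SIAM SODA*, 2019.

[8] A. Dvoretzky, A. Wald and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific J. Math.*, vol. 1, pp. 59–74, 1951.

[9] J. A. Tropp, A. C. Gilbert and M. J. Strauss, "Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit," *Signal Process.*, vol. 86, pp. 572–588, 2006.

[10] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, pp. 187–204, 1948.

[11] E. Moulines, P. Duhamel, J.-F. Cardoso and S. Mayrargue, "Subspace methods for the blind identification of multichannel FIR filters," *IEEE Trans. Signal Process.*, vol. 43, pp. 516–525, 1995.
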